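# Information-Theoretic Discrete Diffusion with Finitely Many Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-MDSE relation of Jeon et al. (2025) expresses the negative log-likelihood of a sequence as a denoising loss averaged over all noise levels and all corruptions. For sequences of length $L$, sampling this average with $K$ network evaluations can leave an error of order $L/\sqrt K$. We prove a $K$-point version of the identity, which uses one noising trajectory and two rounds of evaluations. It is exact in expectation for each data point, and its root mean squared error is $O(L/K^{3/2})+\widetilde O(\sqrt{L/K})$. The result holds for every data distribution and every token-wise noising chain with a unique stationary law. For masked and uniform noise, the dependence on the vocabulary size is logarithmic. The main step is to show that the loss along a single trajectory is almost monotone. Lower bounds for masked diffusion show that the exponent $3/2$ is optimal and that no one-round method can achieve an exponent above $1$. We also cover conditional likelihoods and learned scores.

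## 1 Introduction

Discrete diffusion models are trained to undo a random corruption of tokens (Campbell et al., 2022; Lou et al., 2024). Unlike autoregressive models, they do not return a likelihood in one forward pass. Evaluation, auditing and preference optimization therefore depend on likelihood estimates assembled from many passes (Nie et al., 2025; Zhu et al., 2025).

Jeon et al. (2025) gave these estimates an exact foundation. Their Information–Minimum Denoising Score Entropy (I-MDSE) relation identifies the negative log-likelihood (NLL) with the time integral of the expected optimal loss. Casado Noguerales et al. (2026) and Aharoni and Pfister (2026) have since treated mismatched models and broader classes of noise. These results determine the mean of the loss, but they leave open how many evaluations are needed to recover a likelihood from it.

We strengthen the I-MDSE theorem so that it answers this question. Starting from a pathwise form of the relation, we show that the loss along one trajectory can drop abruptly as noise is removed, but can rise only slowly, apart from fluctuations of size about $\sqrt L$. No assumption on the data is needed. This one-sided regularity lets us adapt the quadrature of Novak (1992) for monotone functions, and it gives an exact $K$-point NLL decomposition with error

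$$O\big(L/K^{3/2}\big)+\widetilde O\big(\sqrt{L/K}\big).$$

We then extend the decomposition to conditional likelihoods and to learned scores. The effect of a learned score is controlled by its excess training loss, whether or not the network is consistent with any joint distribution.

Finally, we prove lower bounds for masked diffusion that match the rate for $K\le\sqrt L/\log^2(eL)$. On long sequences, a per-token error of $\varepsilon$ times the logarithm of the vocabulary size thus costs $\Theta(\varepsilon^{-2/3})$ evaluations in the worst case. Independent sampling needs order $\varepsilon^{-2}$. Every method that fixes its queries in advance, including stratified and low-discrepancy sampling, needs at least order $\varepsilon^{-1}$.

## 2 Preliminaries

### 2.1 Discrete Diffusion and Score Entropy

Let $x_0\sim p_0$ be a sequence of $L$ tokens, each with $N\ge2$ possible states, and put $\kappa=\log(eN)$. Tokens are noised independently by a continuous-time Markov chain that jumps from $a$ to $b$ at rate $Q(a,b)$. Write $P_t=e^{tQ}$, and let $p_t$ be the law of the noised sequence $x_t$.

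As in the NLL decomposition of Jeon et al. (2025), we assume that $P_t(a,\cdot)$ converges to a law $\pi$ that does not depend on $a$. A schedule $\sigma(t)Q$ only changes the clock. Chains without product structure are the case $L=1$.

Let $z^{i\to y}$ be $z$ with its $i$-th token replaced by $y$. One **query** at $(z,t)$ returns the scores

$$s^\star_t(z)_{i,y}=\frac{p_t(z^{i\to y})}{p_t(z)}\qquad\text{for all } i \text{ and all } y\ne z^i\text{ with }Q(y,z^i)>0 .$$

Let $\psi(r,s)=r\log(r/s)-r+s\ge0$, with $\psi(0,s)=s$. The denoising score entropy (DSE) loss of Lou et al. (2024) is

$$\ell_{\rm DSE}(x_0,z,t,s_t)=\sum_{i}\sum_{y\ne z^i}Q(y,z^i)\,\psi\!\left(\frac{P_t(x_0^i,y)}{P_t(x_0^i,z^i)},\,s_t(z)_{i,y}\right).$$

### 2.2 Masked and Uniform Diffusion

We call $Q$ a **resampling kernel** if $Q(a,b)=\pi(b)$ for $a\ne b$. This class contains uniform diffusion, masked diffusion, and mixtures of the two.

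In masked diffusion, $\pi$ is the point mass at a mask symbol and the data use the other $V=N-1$ symbols. A query is then equivalent to receiving the conditional law of each masked token given the unmasked ones (Ou et al., 2025).

Throughout, $C$ and $\gamma$ are positive constants that depend only on $Q$, and $C$ may change from line to line. **For resampling kernels they are absolute**, and $\gamma=1/4$.

### 2.3 The I-MDSE Relation

Put $\mathrm{mdse}(x_0,t)=\mathbb E[\ell_{\rm DSE}(x_0,x_t,t,s_t^\star)\mid x_0]$. Theorems 3.1 and 3.2 of Jeon et al. (2025) state that

$$\frac{d}{dt}D_{\rm KL}\big(p_{t|0}(\cdot|x_0)\,\|\,p_t\big)=-\mathrm{mdse}(x_0,t),\qquad -\log p_0(x_0)=\int_0^\infty \mathrm{mdse}(x_0,t)\,dt. \tag{1}$$

Their time-free estimator for masked diffusion averages independent samples of this decomposition. If $p_0$ is uniform, one sample equals $H_L\,j\log V$ with probability $1/(jH_L)$ for $1\le j\le L$, where $H_L$ is the harmonic number. Even in this case, $K$ samples have error of order $L\log V\sqrt{(\log L)/K}$.

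## 3 Information-Theoretic Diffusion along One Trajectory

We first remove the expectation from (1), then study the resulting random integrand, and finally replace the integral by $K$ evaluations. The proofs are in Appendix C.

### 3.1 Pathwise I-MDSE Relation: An Almost Monotone Loss

**Reverse rates.** We use the clock

$$u=\log\frac{1-\lambda}{\lambda}\in\mathbb R,\qquad \lambda=1-e^{-t},\qquad \frac{dt}{du}=-\lambda .$$

Let $Z_u$ be the right-continuous version of $x_{t(u)}$. It runs from noise at $u=-\infty$ to $x_0$ at $u=+\infty$. For $y\ne z$ and $P_t(a,z)>0$, set

$$r_u^a(z,y)=\lambda\,Q(y,z)\,P_t(a,y)/P_t(a,z).$$

For a pair $\alpha=(i,y)$, define

$$R_u^\alpha=r_u^{x_0^i}(Z_u^i,y),\qquad S_u^\alpha=\lambda\,Q(y,Z_u^i)\,s_t^\star(Z_u)_{i,y},$$

with both equal to zero if $y=Z_u^i$. These are the rates at which token $i$ jumps to $y$, with and without knowledge of $x_0$. Let $dJ^\alpha$ count these jumps. The loss and the information density along the trajectory are

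$$Y_u=\sum_\alpha\psi(R_u^\alpha,S_u^\alpha)=\lambda\,\ell_{\rm DSE}(x_0,Z_u,t,s_t^\star),\qquad \imath_u=\log\frac{p_{t|0}(Z_u|x_0)}{p_t(Z_u)} .$$

Simulating $Z$ and computing $R$ require no queries. Computing $S_u$ and $Y_u$ at one time requires one query.

**Theorem 3.1 (Pathwise I-MDSE Relation).** *Almost surely, for all $u<v$,*

$$\imath_v-\imath_u=\int_u^vY_w\,dw+M_{u,v},\qquad M_{u,v}=\sum_\alpha\int_{(u,v]}\log\frac{R^\alpha_{w-}}{S^\alpha_{w-}}\,\big(dJ^\alpha_w-R^\alpha_w\,dw\big).$$

*Here $\mathbb E[M_{u,v}\mid x_0]=0$. The $L^2$ limit $M=M_{-\infty,\infty}$ satisfies $\mathbb EM^2\le C\kappa^2L$, and*

$$-\log p_0(x_0)=\int_{\mathbb R}Y_u\,du+M. \tag{2}$$

Taking expectations given $x_0$ recovers (1). Identities of this type are known for Gaussian and point-process channels (see Appendix A). The new ingredient is the following property of $Y$.

**Theorem 3.2 (One-Sided Regularity).** *For every $p_0$ there is a function $\eta\ge0$ such that, for all $v\in\mathbb R$, $h\in[0,1]$ and $m\in\mathbb Z$,*

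$$\mathbb E\,(Y_v-Y_{v-h})_+^2\le C\kappa^2L^2\big(h^2e^{-\gamma|v|}+h^4\big)+\eta(v),\qquad \int_m^{m+1}\eta\le C\kappa^2L\log^2(eL).$$

The positive part matters. Under masking, a uniformly random word of a rate-$1/2$ Reed–Solomon code has a loss that falls from order $L\log V$ to zero in a single jump. The theorem says that, at typical times, upward moves have size only $\widetilde O(Lh+\sqrt L)$.

### 3.2 $K$-Point I-MDSE Relation: An Exact Finite Decomposition

**A two-round rule.** For a function $\phi$ on a unit interval and an integer $k\ge3$, define $\mathcal I_k[\phi]$ as follows.

1. Cut the interval into $k$ equal cells. Evaluate $\phi_j=\phi(U_j)$ at an independent uniform point $U_j$ of each cell.
2. For $1<j<k$, put $w_j=(\phi_{j-1}-\phi_{j+1})_+$ and $n_j=1+\lfloor kw_j/W\rfloor$, where $W=\sum_jw_j$ and $0/0=0$. Put $n_1=n_k=k$.
3. Average $\phi$ over $n_j$ fresh independent uniform points of cell $j$. Return the mean of these $k$ averages.

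The rule makes at most $5k$ evaluations, and it places more of them where the first round detects a drop.

**The estimator.** For an integer $n\ge3$, set

$$T=\Big\lceil\frac3\gamma\log n\Big\rceil,\qquad k_m=3+\Big\lceil\frac n{1+m^2}\Big\rceil+\Big\lceil\frac nT\Big\rceil,\qquad h=\frac1{\lceil n/T\rceil}.$$

Draw $U$ from the density $\nu(u)=\frac\gamma4e^{-\gamma(|u|-T)/2}$ on $\{|u|>T\}$. For each grid point $g\in\{-T,-T+h,\dots,T-h\}$, let $\zeta_{g,i}$ be the earlier of $g+h$ and the first jump of token $i$ after $g$. We approximate $M$ by freezing its integrand:

$$\widehat M=\sum_g\ \sum_{\alpha=(i,y):\,R_g^\alpha>0}\log\frac{R_g^\alpha}{S_g^\alpha}\int_{(g,\zeta_{g,i}]}\big(dJ_w^\alpha-R_w^\alpha\,dw\big).$$

This takes one query per grid point. Using the same trajectory throughout, and independent sampling points for the different terms, define

$$\widehat{\mathcal L}_K=\sum_{m=-T}^{T-1}\mathcal I_{k_m}\big[Y|_{[m,m+1]}\big]+\frac{Y_U}{\nu(U)}+\widehat M. \tag{3}$$

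Since $\sum_mk_m\le10T+6n$ and the grid has at most $2n+2T$ points, the number of queries is at most $C_0n$ for a constant $C_0$ depending only on $\gamma$. Given a budget $K$, take $n=\lfloor K/C_0\rfloor$. If this is less than $3$, take $T=0$, so that only the middle term remains.

**Theorem 3.3 ($K$-Point NLL Decomposition).** *For every $p_0$ and every $K\ge1$, the estimator (3) makes at most $K$ queries, in two parallel rounds. For every $x_0$ in the support of $p_0$,*

$$-\log p_0(x_0)=\mathbb E\big[\widehat{\mathcal L}_K\mid x_0\big].$$

*Moreover, for $x_0\sim p_0$,*

$$\Big(\mathbb E\big(\widehat{\mathcal L}_K+\log p_0(x_0)\big)^2\Big)^{1/2}\le C\log(eN)\left(\frac{L}{K^{3/2}}+\sqrt{\frac LK}\,\log^2(eLK)\right). \tag{4}$$

The first term dominates, up to a constant, when $K\le\sqrt L/\log^2(eL)$. For example, $L^{1/3}$ queries give error $O(\kappa\sqrt L)$, where independent sampling can require order $L$ queries.

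## 4 Extending the Decomposition

### 4.1 Conditional Likelihood Estimation

In masked diffusion, let $I_1$ and $I_2$ be disjoint sets of response and prompt positions. A query to the conditional law of $x_0^{I_1}$ given $x_0^{I_2}$ is an ordinary query with $I_2$ unmasked and all positions outside $I_1\cup I_2$ masked. Applying Theorem 3.3 to this conditional law gives the following.

**Corollary 4.1 (Conditional Likelihood).** *For every prompt of positive probability, $K$ queries give an unbiased estimate of $-\log p_0(x_0^{I_1}|x_0^{I_2})$. For a response drawn from the conditional law, its error satisfies (4) with $|I_1|$ in place of $L$.*

### 4.2 Likelihood Estimation with a Learned Score

Let $s^\theta$ be any positive measurable score function. Its integrated loss and its excess loss are

$$\mathcal L^\theta(x_0)=\int_0^\infty\mathbb E[\ell_{\rm DSE}(x_0,x_t,t,s_t^\theta)\mid x_0]\,dt,\qquad \mathcal E=\mathbb E\,\mathcal L^\theta(x_0)-H(p_0),$$

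where $H$ is entropy. Let $\widehat{\mathcal L}^\theta_K$ be (3) computed with $s^\theta$, with the term $\widehat M$ omitted.

**Theorem 4.2 (Learned Scores).** *We have $\mathbb E[\widehat{\mathcal L}_K^\theta\mid x_0]=\mathcal L^\theta(x_0)$ and*

$$\mathbb E\big|\widehat{\mathcal L}_K^\theta+\log p_0(x_0)\big|\le C\log(eN)\left(\frac L{K^{3/2}}+\sqrt L\,\log(eLK)\right)+C\mathcal E .$$

The dependence on $\mathcal E$ is optimal among unbiased estimators of $\mathcal L^\theta$, because each of them has mean signed error exactly $\mathcal E$.

## 5 Lower Bounds

We now consider masked diffusion with $V$ data symbols. An estimator receives $x_0\sim p_0$ and makes at most $K$ exact queries. It may be randomized and biased. A query at a sequence of probability zero returns a failure symbol.

**Theorem 5.1 (Optimality).** *There are absolute constants $c,C>0$ with the following property. In each case below, for every estimator there is a $p_0$ such that, with probability at least $1/16$, the estimate differs from $-\log p_0(x_0)$ by at least the stated amount.*

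| | Queries allowed | Range | Error at least |
|---|---|---|---|
| (a) | Arbitrary and adaptive | $K\le L/4$, $\ V\ge(8L^3)^{2K}$ | $cL\log V/K^{3/2}$ |
| (b) | Adaptive, at points $(x_t,t)$ of $K$ independent, fully visible forward trajectories from $x_0$ | $L\ge CK^3\log(eK)$, $\ V=2$ | $cL/K^{3/2}$ |
| (c) | Arbitrary, but chosen before any answer is seen | $K\le L/4$, $\ V\ge8L^2$ | $cL\log V/K$ |

By (a) and Theorem 3.3, the minimax root mean squared error, divided by $L\log V$ and maximized over $V$, is

$$\Theta\big(K^{-3/2}\big)\qquad\text{for }1\le K\le\sqrt L/\log^2(eL),\ L\ge4 .$$

Part (b) shows that the same exponent is optimal for binary data when the network is evaluated on forward samples. Part (c) shows that the second round in (3) is necessary.

## 6 Conclusion

The I-MDSE relation has an exact finite form whose leading error term decays as $K^{-3/2}$, and this exponent cannot be improved in general. The gain over independent sampling comes from a one-sided regularity of the pathwise loss that holds for all data distributions.

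## Appendix A: Related Works

**Information–estimation identities.** The closest result is (1). Casado Noguerales et al. (2026) extend it to arbitrary model rates and identify $\mathcal E$ with a divergence between path laws. Aharoni and Pfister (2026) prove mismatched conservation laws for memoryless channels. Both concern expected losses. Theorem 3.1 adapts the martingale identities of Venkat and Weissman (2012) and Jiao et al. (2013, 2017), and we claim no novelty for its method. To our knowledge, Theorems 3.2, 3.3, 4.2 and 5.1 are new.

**Likelihood estimators.** The estimators of Ou et al. (2025), Nie et al. (2025), Jeon et al. (2025) and Zhu et al. (2025) choose their masks without using the network's answers. So does the low-discrepancy time sampling of Kingma et al. (2021) when applied to masking. Theorem 5.1(c) therefore applies to all of them. Turok et al. (2026) compute exact likelihoods for samplers with deterministic unmasking. With fewer than $L$ steps, the law of such a sampler generally differs from $p_0$.

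**Discretization and query complexity.** For masked diffusion, the analyses of Li and Cai (2025), Chen et al. (2025) and Lavenant and Zanella (2025) bound the mean excess loss of a $K$-step schedule by $O(L\log V/K)$. Dmitriev et al. (2026) analyze discretization in continuous time. Our inequality (8) is of this kind, and is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Theorem 3.2 passes from such bounds on means to the increments of one trajectory. Codes of unknown size were used in sampling lower bounds by Chen et al. (2025) and Xun and Price (2026).

**Quadrature.** Novak (1992) showed that randomized integration of monotone functions has optimal error $K^{-3/2}$ with adaptivity and $K^{-1}$ without it. The two-stage allocation and the use of hidden steps in a lower bound come from that theory. Here we must handle an integrand that is not monotone, and an oracle that reveals far more than one function value.

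## Appendix B: Discussion and Limitations

**Conceptual intuition.** Suppose an old prediction had a much smaller total loss than the current Bayes prediction. A gambler using the old prediction would then profit from the next few jumps. These jumps are nearly independent under the Bayes prediction, so a large profit is unlikely. This is why the loss rarely rises quickly.

**Limitations.** Unbiasedness holds for each $x_0$, but the error bounds average over $x_0\sim p_0$. We do not prove that the term $\sqrt{L/K}$ is necessary, and for masking with $K\ge L$ the chain rule is exact. The lower bounds concern masked noise, and the one for unrestricted adaptive queries needs a large vocabulary. The constants are not optimized, and we report no experiments.

## Appendix C: Proofs of Theorems

### C.1 Standard Facts and Moment Bounds

Let $\mathcal G_u=\sigma(Z_w:w\le u)$ and $\mathcal H_u=\mathcal G_u\vee\sigma(x_0)$. We use four standard facts. See Campbell et al. (2022) for the first and Brémaud (1981) for the point-process calculus.

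- **Time reversal.** Given $x_0$, the tokens of $Z$ are independent Markov chains with rates $r^{x_0^i}_u$. The process $J^\alpha$ has $\mathcal H$-intensity $R^\alpha$ and $\mathcal G$-intensity $S^\alpha$.
- **Isometry.** For $\mathcal H$-predictable $f$, the integral $\sum_\alpha\int f^\alpha(dJ^\alpha-R^\alpha du)$ has mean zero given $x_0$ and second moment $\int\mathbb E\sum_\alpha R^\alpha(f^\alpha)^2du$, provided the latter is finite.
- **Girsanov's formula.** Let two jump processes on a bounded interval have the same starting point and bounded intensities $\mu,\mu'$, with $\mu=0$ wherever $\mu'=0$. Their KL divergence is $\mathbb E_\mu\int\sum_\alpha\psi(\mu^\alpha,\mu'^\alpha)\,du$.
- **Donsker–Varadhan inequality.** $\mathbb E_{\mathbb P}f\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$.

If $Q(y,z)>0$ and $P_t(a,y)>0$, then $P_t(a,z)>0$. Bayes' rule and the Markov property therefore give $S_u^\alpha=\mathbb E[R_u^\alpha\mid\mathcal G_u]$. In particular, $R_u^\alpha=0$ almost surely on $\{S_u^\alpha=0\}$. Terms weighted by a zero rate are read as zero. For a $\mathcal G_u$-measurable $\widetilde S\geq 0$ that is positive whenever $S_u^\alpha$ is, expanding $\psi$ gives

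$$\mathbb E\big[\psi(R_u^\alpha,\widetilde S)-\psi(R_u^\alpha,S_u^\alpha)\mid\mathcal G_u\big]=\psi(S_u^\alpha,\widetilde S). \tag{5}$$

All later constants depend on $Q$ only through the constants of the next lemma.

**Lemma C.1.** *There are $A\ge1$ and $\gamma\in(0,1]$, depending only on $Q$, such that:*

1. *All exit rates of $Q$ and all sums $\sum_{y\neq z}r_u^a(z,y)$ are at most $A$.*
2. *Each function $u\mapsto r^a_u(z,y)$ is either identically zero, or positive with $|\partial_u\log r_u^a(z,y)|\le A$.*
3. *$\mathbb E\sum_y|R_u^{i,y}-S_u^{i,y}|\le Ae^{-4\gamma|u|}$ for every $i$.*

*For resampling kernels one can take $A=6$ and $\gamma=1/4$.*

*Proof.* Let $\rho>0$ bound the exit rates. The function $f(t)=e^{\rho t}P_t(a,z)$ is a power series whose $j$-th coefficient lies in $[0,\rho^j/j!]$. If it is nonzero and its lowest degree is $d$, then $c\,t^d\le f(t)\le(\rho t)^de^{\rho t}$ for some $c>0$. The function $s\mapsto\log f(e^s)$ is convex and nondecreasing, so

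$$0\le tf'(t)/f(t)\le\log f(et)-\log f(t)\le C(1+t).$$

Since $\lambda(1+1/t)\le2$, it follows that $\lambda|\partial_t\log P_t(a,z)|\le C$. Together with $|\partial_u\log\lambda|\le1$, this proves part 2. Part 1 follows from the forward equation

$$\sum_{y\ne z}r_u^a(z,y)=\lambda\big(\partial_t\log P_t(a,z)-Q(z,z)\big).$$

For part 3, Jensen's inequality bounds the left side by $2\,\mathbb E\sum_y|R_u^{i,y}-R^{\circ,y}|$ for any $\mathcal G_u$-measurable $R^\circ$. If $u\ge0$, take $R^\circ=0$ and use $\mathbb E\sum_yR_u^{i,y}\le\rho\lambda\le\rho e^{-u}$.

If $u<0$, then $t\ge|u|$. With $z=Z_u^i$, take $R^{\circ,y}=\lambda Q(y,z)\pi(y)/\pi(z)$ when $y\ne z$ and $\pi(z)>0$, and zero otherwise. A convergent finite chain converges exponentially fast. Thus for large $t$, the difference $R-R^\circ$ is exponentially small when $\pi(z)>0$, and the event $\pi(z)=0$ has exponentially small probability. Part 1 controls that event and all bounded $t$. This proves part 3.

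For a resampling kernel,

$$r_u^a(z,y)=\lambda\pi(z)\,\frac{e^u\mathbf 1[y=a]+\pi(y)}{e^u\mathbf 1[z=a]+\pi(z)}=P_t(a,y)\left(1-\frac{(1-\lambda)\mathbf 1[z=a]}{P_t(a,a)}\right).$$

The first form gives part 2 with bound $3$. The second gives part 1 with bound $1$, and we may take $\rho=1$. For $u<0$, choose $R^{\circ,y}=\pi(y)\mathbf 1[y\ne Z_u^i]$. The second form gives $\mathbb E\sum_y|R_u^{i,y}-R^{\circ,y}|\le3(1-\lambda)\le3e^u$. ∎

For a fixed token $i$, abbreviate $R=R_u^{i,y}$ and $S=S_u^{i,y}$, and put

$$Y_u^i=\sum_y\psi(R,S),\qquad b_u^i=\sum_y\Big(R\Big|\log\frac RS\Big|+|R-S|\Big),\qquad D_u^i=\sum_yR\log\frac AS .$$

**Lemma C.2.** *We have $0\le Y_u^i\le b_u^i$, $\ \|D_u^i\|_3\le C\kappa$, and*

$$\mathbb E(b_u^i)^2+\mathbb E\sum_yR\log^2\frac RS\le C\kappa^2e^{-\gamma|u|}. \tag{6}$$

*In particular, $\mathbb EY_u^2\le C\kappa^2L^2e^{-\gamma|u|}$.*

*Proof.* Every subprobability vector $w$ on $N$ points satisfies $\sum_yw_y\log^3(1/w_y)\le C\kappa^3$. Indeed, entries above $N^{-2}$ contribute at most $(2\log N)^3$ in total, and every other entry contributes at most $C\sqrt{w_y}\le C/N$. Apply this to $R/A$ and $S/A$, and use $\mathbb E[R\mid\mathcal G_u]=S$, to obtain

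$$\mathbb E\sum_yR\Big(\log^3\frac AS+\Big|\log\frac RS\Big|^3\Big)\le C\kappa^3 .$$

Since $\sum_yR\le A$, Jensen's inequality gives $\|D_u^i\|_3+\|b_u^i\|_3\le C\kappa$.

Let $\Phi(w)=w\log w$. On $[0,1]$ we have $|\Phi(w)-\Phi(w')|\le d\log(e^2/d)$ with $d=|w-w'|$, and this bound is concave in $d$. Put $\epsilon=\mathbb E\sum_y|R-S|/A\le e^{-4\gamma|u|}$. Then

$$\mathbb EY_u^i=A\,\mathbb E\sum_y\big[\Phi(R/A)-\Phi(S/A)\big]\le A\epsilon\log\frac{e^2N}\epsilon\le C\kappa e^{-2\gamma|u|}.$$

The definition of $\psi$ gives $Y_u^i\le b_u^i\le Y_u^i+2\sum_y|R-S|$, so $\mathbb Eb_u^i\le C\kappa e^{-2\gamma|u|}$. By Cauchy–Schwarz, each second moment in (6) is at most the geometric mean of the corresponding first and third moments. ∎

### C.2 Theorem 3.1

When $J^\alpha$ jumps at $w$, the process $\imath$ changes by $\log(R^\alpha_{w-}/S^\alpha_{w-})$. Between jumps, the forward equations for $p_{t|0}$ and $p_t$ give $\partial_w\imath_w=-\sum_\alpha(R_w^\alpha-S_w^\alpha)$, because the exit rates cancel. Adding and subtracting $\int\sum_\alpha R^\alpha\log(R^\alpha/S^\alpha)\,dw$ proves the first identity.

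By (6) and the isometry, $M_{u,v}$ is centered given $x_0$ and converges in $L^2$, with $\mathbb EM^2\le C\kappa^2L$. Lemma C.2 also gives $\int\mathbb EY_u\,du<\infty$.

For all large $v$ we have $Z_v=x_0$, so $\imath_v\to-\log p_0(x_0)$. As $u\to-\infty$, the state $Z_u$ lies in the support of $\pi^{\otimes L}$ with probability tending to one. On that support, $p_{t|0}$ and $p_t$ have the same positive limit. Hence $\imath_u\to0$ in probability, and (2) follows. ∎

### C.3 Theorem 3.2

We use two lemmas. The first compares the loss of an old prediction at two times. For $u\le v$ and $\alpha=(i,y)$, define the frozen rate

$$S_{u,v}^\alpha=\begin{cases}S_u^\alpha&\text{if token $i$ has no jump in }(u,v],\\ S_v^\alpha&\text{otherwise.}\end{cases}$$

It is $\mathcal G_v$-measurable. By Lemma C.1(2), it is almost surely positive whenever $R_v^\alpha$ is, and hence whenever $S_v^\alpha$ is.

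**Lemma C.3.** *If $h=v-u\in[0,1]$, then $\sum_\alpha\psi(R_v^\alpha,S_{u,v}^\alpha)\le Y_u+\Gamma$, where $\Gamma\ge0$ and*

$$\mathbb E\Gamma^2\le C\kappa^2\big(L^2h^2e^{-\gamma|v|}+L^2h^4+Lh\big). \tag{7}$$

*Moreover, there is a nonincreasing function $F$, with $F(w)-F(w+1)\le C\kappa L$ for all $w$, such that for all these $u,v$,*

$$\mathbb E\sum_\alpha\psi(S_v^\alpha,S_{u,v}^\alpha)\le F(u)-F(v). \tag{8}$$

*Proof.* Let $\chi_i$ indicate that token $i$ jumps in $(u,v]$. If $\chi_i=0$, then $e^{-Ah}R_u^\alpha\le R_v^\alpha\le e^{Ah}R_u^\alpha$. Since $\partial_r\psi(r,s)=\log(r/s)$, this gives

$$\psi(R_v^\alpha,S_u^\alpha)-\psi(R_u^\alpha,S_u^\alpha)\le ChR_u^\alpha\big(|\log(R_u^\alpha/S_u^\alpha)|+h\big).$$

We may therefore take

$$\Gamma=Ch\sum_ib_u^i+CLh^2+\sum_i\chi_iY_v^i .$$

Conditioning on $(x_0,Z_v)$ fixes each $Y_v^i$. By the forward Markov property, the $\chi_i$ are then independent, with means at most $A(t(u)-t(v))\le Ah$. Hence

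$$\mathbb E\Big(\sum_i\chi_iY_v^i\Big)^2\le A^2h^2\,\mathbb EY_v^2+Ah\sum_i\mathbb E(Y_v^i)^2.$$

Lemma C.2 now gives (7). The same conditioning gives $\mathbb E\Gamma\le C'\kappa Lh$ for a constant $C'$.

Put $F(w)=\mathbb EY_w-C'\kappa Lw$. By (5), the left side of (8) is at most $\mathbb EY_u+\mathbb E\Gamma-\mathbb EY_v\le F(u)-F(v)$. It is nonnegative, so $F$ is nonincreasing. The bound on its unit increments follows from $0\le\mathbb EY_w\le C\kappa L$. ∎

For $0<\delta\le1$, it follows that

$$\int_m^{m+1}\big[F(v)-F(v+\delta)\big]dv\le\delta\big[F(m)-F(m+2)\big]\le C\kappa L\delta. \tag{9}$$

The second lemma bounds the amount by which any competing prediction can beat the Bayes prediction on the realized data.

**Lemma C.4.** *Fix $v$. Let $\widetilde S^\alpha\ge0$ be $\mathcal G_v$-measurable, take finitely many values, and be positive whenever $S_v^\alpha$ is. Put $f^\alpha=\log(\widetilde S^\alpha/S_v^\alpha)$ if $S_v^\alpha>0$, and $f^\alpha=0$ otherwise. Define*

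$$G=Y_v-\sum_\alpha\psi(R_v^\alpha,\widetilde S^\alpha)=\sum_\alpha\big(R_v^\alpha f^\alpha+S_v^\alpha-\widetilde S^\alpha\big),\qquad B=\sum_\alpha\big(R_v^\alpha|f^\alpha|+S_v^\alpha+\widetilde S^\alpha\big).$$

*There is a constant $C_1$, depending only on $A$, such that for $0<\delta\le1$ and $\tau\ge0$,*

$$\mathbb E\,(G-C_1\delta B-\tau)_+\le F(v)-F(v+\delta)+\delta^{-1}e^{-\delta\tau}. \tag{10}$$

*Proof.* Let $\delta_i$ be the waiting time from $v$ to the first jump of token $i$, truncated at $\delta$. Let $\chi^{i,y}$ indicate that this jump occurs by time $v+\delta$ and goes to $y$. Define

$$\Lambda=\sum_{\alpha=(i,y)}\Big(\chi^\alpha f^\alpha+\delta_i\,(S_v^\alpha-\widetilde S^\alpha)\Big).$$

*Step 1: $\Lambda$ is rarely large.* Given $\mathcal G_v$, let $\mathbb P$ be the law of $Z$ on $[v,v+\delta]$. Let $\mathbb Q$ be the law with intensities $S_{v,w}^\alpha$ at time $w$, where $S_w$ is set to zero at states of probability zero. Girsanov's formula and (8) give

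$$\mathbb E\,D_{\rm KL}(\mathbb P\|\mathbb Q)=\int_v^{v+\delta}\mathbb E\sum_\alpha\psi(S_w^\alpha,S_{v,w}^\alpha)\,dw\le\delta\big[F(v)-F(v+\delta)\big].$$

Under $\mathbb Q$, the first jumps of different tokens are independent and have the constant rates $S_v^\alpha$. With $a_i=\sum_y\widetilde S^{i,y}$, direct integration gives

$$\mathbb E_{\mathbb Q}e^\Lambda=\prod_i\Big(e^{-\delta a_i}+\sum_{y:\,S_v^{i,y}>0}\int_0^\delta\widetilde S^{i,y}e^{-sa_i}ds\Big)\le1 .$$

Thus $\mathbb E_{\mathbb Q}\exp\big((\Lambda-\delta\tau)_+\big)\le1+e^{-\delta\tau}$. Applying the Donsker–Varadhan inequality given $\mathcal G_v$ and averaging yields

$$\mathbb E(\Lambda-\delta\tau)_+\le\delta\big[F(v)-F(v+\delta)\big]+e^{-\delta\tau}. \tag{11}$$

*Step 2: $\Lambda$ measures $G$.* Now condition on $\mathcal H_v$. Each token has the rates $r^{x_0^i}$, so Lemma C.1(1) and (2) give

$$\big|\mathbb E[\chi^\alpha\mid\mathcal H_v]-\delta R_v^\alpha\big|\le C_1\delta^2R_v^\alpha,\qquad \big|\mathbb E[\delta_i\mid\mathcal H_v]-\delta\big|\le C_1\delta^2 .$$

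Hence $\mathbb E[\Lambda\mid\mathcal H_v]\ge\delta(G-C_1\delta B)$. Apply conditional Jensen's inequality to (11) and divide by $\delta$. ∎

*Proof of Theorem 3.2.* Put $u=v-h$, and take $\widetilde S=S_{u,v}$ in Lemma C.4. Lemma C.3 gives $Y_v-Y_u\le G+\Gamma$.

For a token that jumps in $(u,v]$ we have $f^\alpha=0$. For any other token, $R_v^\alpha\le e^AR_u^\alpha$ and $|f^\alpha|\le\log(A/S_v^\alpha)+\log(A/S_u^\alpha)$. Therefore

$$|G|\le B\le2AL+C\sum_i(D_u^i+D_v^i),\qquad \|B\|_3\le C\kappa L .$$

Set $G'=G-C_1L^{-1/2}B$, so that $\|G'\|_3\le C\kappa L$. Let

$$\beta=\log(eL),\qquad \tau_1=\kappa L^2,\qquad \delta(\tau)=\min\{L^{-1/2},\,4\beta/\tau\}.$$

We bound $\mathbb E(G')_+^2=2\int_0^\infty\mathbb E(G'-\tau)_+\,d\tau$. Since $(G'-\tau)_+\le|G'|^3/\tau^2$, the range $\tau>\tau_1$ contributes at most $2\,\mathbb E|G'|^3/\tau_1\le C\kappa^2L$. For $\tau\le\tau_1$ we have $G'\le G-C_1\delta(\tau)B$, so (10) applies. Also,

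$$\int_0^{\tau_1}\frac{e^{-\tau\delta(\tau)}}{\delta(\tau)}\,d\tau\le L+\tau_1^2e^{-4\beta}\le L+\kappa^2 .$$

Combine these bounds with (7) and $\mathbb E(L^{-1/2}B)^2\le C\kappa^2L$. This proves the increment bound with

$$\eta(v)=C\kappa^2L+C\int_0^{\tau_1}\big[F(v)-F(v+\delta(\tau))\big]d\tau .$$

Finally, $\int_0^{\tau_1}\delta(\tau)\,d\tau\le4\beta(1+\log\tau_1)\le C\kappa\beta^2$. By (9), $\int_m^{m+1}\eta\le C\kappa^2L\beta^2$. ∎

### C.4 Theorem 3.3

**Lemma C.5.** *Let $\phi\ge0$ and $\xi$ be random integrable functions on a unit interval, jointly independent of the randomness of the rule. With $\phi_j=\phi(U_j)$, put*

$$\mathcal V=k^{-3}\,\mathbb E\big[\phi_1^2+\phi_k^2\big]+k^{-2}\sum_{j<k}\mathbb E(\phi_{j+1}-\phi_j)_+^2 .$$

*Then $\mathbb E[\mathcal I_k[\phi]\mid\phi]=\int\phi$, and*

$$\mathbb E\Big(\mathcal I_k[\phi]-\int\phi\Big)^2\le19\,\mathcal V,\qquad \mathbb E\Big|\mathcal I_k[\phi+\xi]-\int\phi\Big|\le C\sqrt{\mathcal V}+C\,\mathbb E\int|\xi| .$$

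*Proof.* Condition on the functions and on the first round. For any allocation, the second-round average of $\phi$ is unbiased and has variance $k^{-2}\sum_j\sigma_j^2/n_j$. Here $\sigma_j^2$ is the variance of $\phi(U_j')$ for a fresh uniform point $U_j'$ of cell $j$. For $1<j<k$,

$$\big(\phi(U_j')-\phi_{j+1}\big)^2\le2w_j^2+2\big(\phi(U_j')-\phi_{j-1}\big)_+^2+\big(\phi_{j+1}-\phi(U_j')\big)_+^2 .$$

Since $n_j\ge1$ and $n_1=n_k=k$, the conditional variance is at most

$$\frac2{k^2}\sum_{1<j<k}\frac{w_j^2}{n_j}+\Omega,\qquad\text{where }\Omega\ge0\text{ and }\mathbb E\Omega\le3\mathcal V. \tag{12}$$

The allocation of the rule satisfies $\sum_jw_j^2/n_j\le W^2/k$. Telescoping and $\phi_k\ge0$ give

$$W\le2\sum_{j<k}(\phi_j-\phi_{j+1})_+\le2\phi_1+2\sum_{j<k}(\phi_{j+1}-\phi_j)_+ .$$

By Cauchy–Schwarz, $\mathbb EW^2\le8k^3\mathcal V$. This proves the first bound.

For the second bound, the allocation is computed from the weights $w_j'$ of $\phi+\xi$. Put $\Xi=\sum_j|\xi(U_j)|$. Then $\sum_j|w_j-w_j'|\le2\Xi$, so

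$$\Big(\sum_j\frac{w_j^2}{n_j}\Big)^{1/2}\le\frac{\sum_jw_j'}{\sqrt k}+2\Xi\le\frac W{\sqrt k}+4\Xi .$$

Take square roots in (12) and use $\mathbb E\Xi=k\,\mathbb E\int|\xi|$. This bounds the mean absolute error of the second-round average of $\phi$. The second-round average of $\xi$ has mean absolute value at most $\mathbb E\int|\xi|$. ∎

*Proof of Theorem 3.3.* Given $x_0$ and the trajectory, the first two terms of (3) have total mean $\int_{\mathbb R}Y$. Both $M$ and $\widehat M$ are centered given $x_0$. Unbiasedness therefore follows from (2). All queries except those in step 3 of the rule can be made in the first round.

If $T=0$, then $K<3C_0$ and the mean squared error is at most $C\kappa^2L^2$ by Lemma C.2 and Theorem 3.1. So assume $n\ge3$. Then $n\asymp K$, $T\le C\log n$ and $e^{-\gamma T}\le n^{-3}$. By (2), it suffices to bound the quadrature error and $\widehat M-M$.

*Quadrature error.* Let $\mathcal V_m$ be the quantity in Lemma C.5 for $Y$ on $[m,m+1]$. Points in adjacent cells are at most $2/k_m$ apart, and $\sum_j\mathbb E\eta(U_j)=k_m\int_m^{m+1}\eta$. Theorem 3.2 and Lemma C.2 give

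$$\mathcal V_m\le C\kappa^2\left(\frac{L^2e^{-\gamma|m|}}{k_m^3}+\frac{L^2}{k_m^5}+\frac{L\beta^2}{k_m}\right). \tag{13}$$

Use $k_m\ge n/(1+m^2)$ in the first term and $k_m\ge n/T$ in the others. This yields

$$\sum_m\mathcal V_m\le C\kappa^2\left(\frac{L^2}{n^3}+\frac{L^2T^6}{n^5}+\frac{L\beta^2T^2}n\right)\le C\kappa^2\left(\frac{L^2}{n^3}+\frac{L\beta^2\log^2n}n\right).$$

The tail sample has second moment $\int_{|u|>T}\mathbb EY_u^2/\nu(u)\,du\le C\kappa^2L^2n^{-3}$. These errors are independent and centered given the trajectory, so their mean squares add.

*Martingale error.* By the isometry, $\mathbb E(M-\widehat M)^2$ is the time integral of the expected $R$-weighted squared difference of the two integrands. By (6), times outside $[-T,T]$ contribute at most $C\kappa^2Ln^{-3}$.

Fix $v\in(g,g+h)$. Given $(x_0,Z_v)$, each token has jumped since $g$ with probability at most $Ah$. By (6), such tokens contribute at most $C\kappa^2Lh$.

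For any other token, the squared difference of the integrands is at most $2A^2h^2+2\log^2\varrho$, where $\varrho=S_v^\alpha/S_g^\alpha$. The first part contributes at most $CLh^2$. For the second, put $\epsilon=(h/N)^2$ and distinguish two cases.

- **Case $\varrho\le1/\epsilon$.** Conditioning on $\mathcal G_v$ replaces $R_v^\alpha$ by $S_v^\alpha$. We use
$$\varrho\log^2\varrho\le C(1+\log_+\varrho)(\varrho\log\varrho-\varrho+1),$$
which follows from continuity and the limits at $0$, $1$ and $\infty$. By (8), this case contributes at most $C\kappa\log(e/h)\,[F(g)-F(g+h)]$.
- **Case $\varrho>1/\epsilon$.** Here $S_g^\alpha<A\epsilon$, and $R_v^\alpha\log^2\varrho\le e^AR_g^\alpha\log^2(A/S_g^\alpha)\mathbf 1[S_g^\alpha<A\epsilon]$. Conditioning on $\mathcal G_g$ bounds the mean of the right side by $C\sqrt\epsilon$. The $LN$ pairs contribute at most $CLh$.

Integrate over $v$ and sum over the grid. The increments of $F$ telescope to $F(-T)-F(T)\le C\kappa LT$. Since $1/n\le h\le T/n$,

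$$\mathbb E(M-\widehat M)^2\le C\kappa^2L\big(Th\log(e/h)+n^{-3}\big)\le C\kappa^2L\,\frac{\log^3n}n .$$

Together with the quadrature bound, this proves (4). ∎

### C.5 Theorem 4.2

The learned loss is nonnegative, so unbiasedness follows from Tonelli's theorem after conditioning on the first round. For the error bound, assume $\mathcal E<\infty$.

Let $S^\theta$ and $Y^\theta$ be the learned rates and loss, and put $\xi=Y^\theta-Y$. By (5) and (2),

$$\epsilon_u:=\mathbb E\xi_u=\mathbb E\sum_\alpha\psi(S_u^\alpha,S_u^{\theta,\alpha})\ge0,\qquad \int_{\mathbb R}\epsilon_u\,du=\mathcal E .$$

Apply Lemma C.4 at time $u$ with $\widetilde S=S_u^\theta$, so that $G=-\xi_u$. The elementary inequalities

$$s|\log(s/s')|\le\psi(s,s')+s+s',\qquad s'\le2\psi(s,s')+2s$$

give $\mathbb EB\le C(L+\epsilon_u)$. Take $\tau=0$ and $\delta=L^{-1/2}$ in (10). Since $\mathbb E|\xi_u|=\epsilon_u+2\,\mathbb EG_+$, inequality (9) yields

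$$\int_{-T}^T\mathbb E|\xi_u|\,du\le C\mathcal E+C\kappa T\sqrt L .$$

Now apply the second bound of Lemma C.5 on each unit interval. For $n\ge3$, (13) gives

$$\sum_m\sqrt{\mathcal V_m}\le C\kappa\Big(\frac L{n^{3/2}}+\frac{LT^{7/2}}{n^{5/2}}+\frac{\sqrt L\,\beta\,T^{3/2}}{\sqrt n}\Big)\le C\kappa\Big(\frac L{K^{3/2}}+\sqrt L\,\beta\Big).$$

Whether or not $T=0$, the tail term has mean absolute error at most

$$2\int_{|u|>T}\mathbb EY_u\,du+\mathcal E\le C\kappa LK^{-3/2}+\mathcal E .$$

Adding $\mathbb E|M|\le C\kappa\sqrt L$ completes the proof. ∎

### C.6 Theorem 5.1

**Random codes.** Let $\mathcal C$ be a uniformly random $k$-dimensional subspace of $\mathbb F_q^{L'}$. Let $x$ be an independent uniform vector, and let $p$ be uniform on $x+\mathcal C$. Given $p$, the vector $x$ has law $p$, and its NLL is $k\log q$.

Consider a query that fixes values $z^I$ on a set $I$ of size $s$, chosen independently of $\mathcal C$ given $x$ and $k$. We define two default answers, neither of which depends on $\mathcal C$.

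- The **low default** says that the query is consistent and that every masked symbol is uniform. It is correct if $\mathcal C$ projects onto $\mathbb F_q^{I\cup\{i\}}$ for every $i\notin I$. A projection fails to be onto only if $\mathcal C^\perp$ contains a line supported on $I\cup\{i\}$. Each line lies in $\mathcal C^\perp$ with probability at most $q^{-k}$. For $s<k$, this default is therefore wrong with probability at most $L'q^{s+1-k}/(q-1)$.
- The **high default** returns the point masses at the symbols of $x$ if $z^I=x^I$, and failure otherwise. It is correct unless a nonzero codeword equals $z^I-x^I$ on $I$. There are at most $q^{L'-s}$ candidates, and each lies in $\mathcal C$ with probability at most $q^{k-L'}$. This default is therefore wrong with probability at most $q^{k-s}$.

**The common argument for (a) and (b).** Take $p_0$ to be a product of $2K$ independent components of this form. Component $j$ has dimension $k_j=a_j+\omega_jd$, where $a_j$ and $d$ are fixed and the $\omega_j$ are independent fair bits. We give the estimator a separate answer for each component, which can only help it. Below we specify when a query *hits* a component. Each query hits at most one.

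In an *ideal run*, a component's code and bit are disclosed when it is first hit, and that component answers truthfully from then on. Components not yet hit return defaults. Given the transcript of the ideal run, their codes and bits retain their independent priors. The default error bounds therefore apply at every step. The real and ideal runs agree unless some default is wrong.

At the end of the ideal run, some number $m\ge K$ of the bits remain independent and fair. Their centered sum $X$ satisfies $\mathbb EX^2=m/4$ and $\mathbb EX^4\le3(m/4)^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\sqrt m/4)\ge3/16$. By symmetry, $X$ is at least $\sqrt m/4$ away from any fixed number with probability at least $3/32$.

Suppose the two runs differ with probability at most $1/32$. Then the real error is at least

$$\tfrac14\,d\sqrt K\log q \tag{14}$$

with probability at least $1/16$. By averaging, the same holds for some fixed $p_0$.

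**Part (a).** Let $q$ be the largest power of two with $q^{2K}\le V$. Then $q-1\ge4L^3$ and $\log q\ge(\log V)/(4K)$. Each token stores one symbol from each of $2K$ codes of length $L$. Queries containing unused symbols always fail.

Put $d=\lfloor L/(4K)\rfloor$ and $a_j=(2j-1)d$. A query with $s$ unmasked tokens hits component $j$ if $s\in[a_j,a_j+d]$. These intervals are disjoint. Use the low default below the interval and the high default above it. The probability that any default is wrong is at most $2K^2L/(q-1)\le1/32$. Since $d\ge L/(8K)$, the quantity (14) is at least $L\log V/(128K^{3/2})$.

**Part (b).** Take $q=2$. Place the codes on disjoint blocks of length $L'=\lfloor L/(2K)\rfloor$, and make any remaining tokens constant. Put $d=\lfloor L'/(12K)\rfloor$ and $a_j=(6j-3)d$. A query at time $t$ hits component $j$ if $L'e^{-t}\in(6(j-1)d,\,6jd]$. Again use the low default below this interval and the high default above it.

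The masking times are independent of the codes. Fix a block and a trajectory. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the number $s$ of unmasked tokens stays within $d$ of $L'e^{-t}$ for all $t$, except with probability at most $2e^{-2d^2/L'}$. When this holds, a query that misses component $j$ has $s\le k_j-2d$ in the low case and $s\ge k_j+d$ in the high case. The two runs therefore differ with probability at most

$$2K^2\big(2e^{-2d^2/L'}+L'2^{-d}\big).$$

Here $d\asymp L/K^2$, $\ d^2/L'\asymp L/K^3$ and $L'\le24Kd$. The bound is thus at most $1/32$ when $L\ge CK^3\log(eK)$ with $C$ large enough. The quantity (14) is at least $cL/K^{3/2}$.

**Part (c).** Let $q$ be the largest power of two not exceeding $V$, so that $q-1\ge4L^2$ and $\log q\ge\frac12\log V$. Use $d$, $a_j$ and the defaults from part (a), but take a single code of dimension $a_j+\omega d$. Here $j$ is uniform on $\{1,\dots,2K\}$ and $\omega$ is an independent fair bit.

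The data point, and hence the list of queries, is independent of $(j,\omega,\mathcal C)$. With probability at least $1/2$, no query hits interval $j$. On this event the ideal answers do not depend on $\omega$, so the ideal error is at least $\frac12d\log q$ with conditional probability at least $1/2$.

Some default is wrong with probability at most $KL/(q-1)\le1/16$. The real error is therefore at least $L\log V/(32K)$ with probability at least $3/16$. Averaging again gives a fixed $p_0$. ∎
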